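\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}

\title{\bf Maximal Survival, Invariant Traps:\\ A Short Proof of Mini-Batch Escape in Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mini-batch training can diverge from a point at which full-batch training is
stable. For a balanced mode of linear self-attention, Balasubramanian (2026)
showed that if the batch maps share no compact invariant set besides the
origin, then all but countably many initializations diverge almost surely.
We give a short, elementary proof of this theorem at full strength. The
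probability of surviving forever satisfies a one-step averaging identity.
Unless it vanishes, the limits of its maximizing sequences form a nontrivial
compact invariant set. The proof uses no stopping times, martingales,
Borel--Cantelli lemma, or covering argument, and it also describes the
exceptional initializations. We further shorten the proof of the two-type
application, where a single congruence replaces a \(5\)-adic induction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural networks are often trained with step sizes close to the limit of
stability \citep{cohen2021}. In that regime, a few unusual mini-batches may
end a run that the full gradient would have kept bounded.
\citet{bala2026} makes this effect exact for one-layer linear self-attention.
When the prompts share a spectral mode and the two factors of that mode are
equal, training is a random iteration of cubic polynomials on a half-line.
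The long-time behavior is described by the compact-invariant-set dichotomy,
Theorem~10 of that paper, which we take as its main theorem. Either the batch
maps preserve a common compact set other than the origin, or every
initialization that cannot be mapped exactly to the origin escapes almost
surely.

Our question is the following: \emph{how much probability is needed to pass
from the absence of an invariant set to almost-sure escape?} The original
proof, the only one we know of, works along sample paths. It fixes a rational
interval and a finite word of batches, builds separated return times to the
interval, and applies L\'evy's conditional Borel--Cantelli lemma. After
intersecting over all intervals and words, it concludes that the omega-limit
set of almost every bounded path is invariant.

We show that conditioning on the first batch is enough. The survival
probability at a point is a weighted average of its values at the images of
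that point. Where survival is nearly as likely as possible, it is therefore
nearly as likely as possible at every image. The invariant set is read off
from this one deterministic function.

The device is the maximum principle for harmonic functions. Its version for
maximizing sequences is familiar from the theorem of \citet{choquet1960} and
its use in renewal theory \citep[Chapter~XI]{feller1971}. Escape
probabilities and their averaging identity are also standard in random complex
dynamics. There, \citet{sumi2011} obtains almost-sure escape from every point
when no point of the plane has a bounded semigroup orbit, a hypothesis that
excludes a common fixed point. \citet{sumi2021} allows common fixed points for
generic systems and likewise finds a countable exceptional set. Another
standard route covers a compact set by finitely many neighborhoods, each with
a favorable word, and iterates a bound over blocks of time
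\citep{barnsley2011,watanabe2022}. Here that route would also need return
times, because no word length works uniformly near the origin. What we add is
a choice of survival event for which the maximum principle handles the origin
as well. None of these earlier results is used in our proofs. The
\textbf{contributions} are as follows:
\begin{itemize}[leftmargin=*, noitemsep]
    \item Section~\ref{sec:escape} states the dichotomy in a form that covers
    every initialization (Theorem~\ref{thm:escape}). Its proof in
    Appendix~\ref{app:escape} is our main contribution. The two-type
    application (Corollary~\ref{cor:two-type}) also receives a shorter proof.
    \item Section~\ref{sec:crossing} recovers the only other theorem in the
    main text of \citet{bala2026}, the finite-horizon crossing bound
    (Theorem~\ref{thm:crossing}), from one identity
    (Proposition~\ref{prop:identity}). There we shorten only the algebra.
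\end{itemize}

\section{Reduced mini-batch dynamics}
\label{sec:reduction}

We work in the normalized model of \citet{bala2026}. Each of finitely many
prompts has a curvature \(\alpha^{(i)}\) and a target correlation
\(\nu^{(i)}\), with population means \(1\) and \(\mu\). Every step draws
\(m\) prompts uniformly with replacement, independently of the past. If
\((\alpha,\nu)\) is their average, the two factors are updated by
\begin{equation}
\label{eq:update}
    (A^+,B^+)=(A-tB,\;B-tA),\qquad t=\alpha AB-\nu.
\end{equation}
This update preserves the balanced line \(A=B\), on which \(x=A^2\) moves to
\(x(1+\nu-\alpha x)^2\).

More generally, let \(\mathcal J\) be any finite set, and let
\(\xi_0,\xi_1,\ldots\) be i.i.d.\ in \(\mathcal J\) with
\(p_j=\Pr(\xi_0=j)>0\) for each \(j\). The balanced dynamics on
\([0,\infty)\) are
\begin{equation}
\label{eq:balanced}
    x_{k+1}=g_{\xi_k}(x_k),\qquad
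    g_j(x)=x(1+\nu_j-\alpha_jx)^2,\qquad \alpha_j,\nu_j>0.
\end{equation}
A \emph{trap} is a nonempty compact set \(K\subset[0,\infty)\) with
\(g_j(K)\subseteq K\) for all \(j\). The set \(\{0\}\) is always a trap. The
\emph{landing set} \(\mathcal L\) consists of the positive zeros of all finite
compositions of the \(g_j\).

\section{Escape under mini-batch sampling}
\label{sec:escape}

\begin{theorem}[Compact-invariant-set dichotomy]
\label{thm:escape}
Suppose that \(\{0\}\) is the only trap of \eqref{eq:balanced}. Then, for
every \(x_0\ge0\),
\begin{equation}
\label{eq:alternative}
    \Pr\bigl(x_k=0\text{ for some }k,\ \text{ or }\ x_k\to\infty\bigr)=1.
\end{equation}
In particular, \(x_k\to\infty\) almost surely whenever \(x_0>0\) lies outside
\(\mathcal L\), which is countable. Conversely, if \(K\ne\{0\}\) is a trap,
then no sequence of batches takes a point of \(K\) out of \(K\).
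\end{theorem}

The last two sentences are Theorem~10 of \citet{bala2026}, under the same
hypotheses. Equation~\eqref{eq:alternative} applies on the landing set too.

\paragraph{The survival probability.}
Appendix~\ref{app:escape} studies the probability \(u(x)\) that a trajectory
from \(x\) stays in \((0,R]\) forever, where \(R\) is a radius beyond which
divergence is certain. The open left endpoint matters. If resting at zero
counted as survival, then \(u(0)=1\) and the maximum principle would merely
return the trap \(\{0\}\). With landing counted as failure, a positive
supremum of \(u\) has to be approached through positive points. Since the
origin repels, these points can be moved a fixed distance away from it
without lowering \(u\).

\begin{corollary}[Two-type escape]
\label{cor:two-type}
Let the prompts have types \((1/2,1/10)\) and \((3,13/5)\) in proportions
\(4/5\) and \(1/5\), so that the batches of size \(m\) have coefficients
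\[
    \alpha_j=\frac12+\frac{5j}{2m},\qquad
    \nu_j=\frac1{10}+\frac{5j}{2m},\qquad j=0,\ldots,m.
\]
For each \(m\ge1\), the only trap is \(\{0\}\), so every positive
\(x_0\notin\mathcal L\) escapes almost surely. If \(5\nmid m\), the full-batch
solution \(x_0=3/5\) lies outside \(\mathcal L\).
\end{corollary}

This is Corollary~11 of \citet{bala2026}. We exclude traps by the original
calculation, stopped one step earlier. For the last claim, we observe that
every step multiplies \(x_k\) by a rational square, which reduces landing to a
congruence modulo \(5\). Some condition on \(m\) is necessary: for \(m=70\),
one has \(g_{49}(3/5)=27/20\) and \(g_{34}(27/20)=0\).

\section{Boundary crossing over a finite horizon}
\label{sec:crossing}

This section is independent of Section~\ref{sec:escape} and concerns the
planar update \eqref{eq:update}. Let \(0<\mu<2\), and put
\[
    D=A^2+B^2-\mu AB-(4-\mu^2),\qquad e=AB-\mu,\qquad q(t)=t^2+\mu t+1.
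\]
The curve \(D=0\) is the full-batch ellipse. The batch perturbation
\(\rho=e-t\) is the batch average of the centered quantities \(Z_i(AB)\),
where \(Z_i(s)=\nu^{(i)}-\mu-s(\alpha^{(i)}-1)\). Let \(\kappa(s)\ge0\)
satisfy \(\E\exp(\theta Z_i(s))\le\exp(\theta^2\kappa(s)^2/2)\) for uniform
\(i\) and all real \(\theta\).

\begin{proposition}[One-step boundary identity]
\label{prop:identity}
One batch step gives
\begin{equation}
\label{eq:identity}
    D^+=q(e-\rho)\,D+(4-\mu^2)\,\rho(\rho-e).
\end{equation}
At a nonzero state with \(D<0\), the right side is a quadratic in \(\rho\)
with roots \(\rho_-<0<\rho_+\), and it is negative exactly between them.
\end{proposition}

Expanding \eqref{eq:identity} in \(\rho\) gives the quadratic in
Proposition~5 of \citet{bala2026}. As in that paper, the margin is
\(\tau=\min\{\rho_+,-\rho_-\}\), with \(\tau=\infty\) at the origin and
\(\tau/\kappa=\infty\) if \(\kappa=0\). The next statement is its Theorem~7.

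\begin{theorem}[Finite-horizon crossing bound]
\label{thm:crossing}
Write \(D_k,\tau_k,\kappa_k\) for the values of \(D,\tau,\kappa(AB)\) at step
\(k\). Suppose \(D_0<0\), and let \(T\) be the first \(k\) with \(D_k\ge0\).
Given \(N\ge1\) and \(\chi>0\), let \(\mathcal G\) be the event that
\(\tau_k/\kappa_k\ge\chi\) for all \(k<\min\{T,N\}\). Then
\[
    \Pr(T\le N,\ \mathcal G)\le2N\exp(-m\chi^2/2).
\]
\end{theorem}

\section{Discussion}
\label{sec:discussion}

Almost-sure escape on the balanced line follows from one averaging identity
and the Bolzano--Weierstrass theorem. The proof of \eqref{eq:alternative}
needs only finitely many continuous self-maps of \([0,\infty)\) that fix zero
and expand by a definite factor near zero and near infinity. It requires no
regularity of the survival probability. The longer original argument does
give one fact that ours does not, namely that the omega-limit set of a bounded
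path is itself almost surely a trap. That fact is not part of the dichotomy.
We do not address escape times or almost-sure behavior off the balanced line.

\subsection*{AI Use Statement}

An AI system wrote this paper, including the proofs. No step depends on
numerical computation.

\appendix

\section{Proof of the dichotomy}
\label{app:escape}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
The ratio \(g_j(x)/x\) tends to \((1+\nu_j)^2>1\) as \(x\downarrow0\) and to
infinity as \(x\to\infty\). Hence there are \(\lambda>1\) and \(0<\delta<R\)
with
\begin{equation}
\label{eq:expand}
    g_j(x)\ge\lambda x\qquad\text{for all }j\text{ and all }
    x\in[0,\infty)\setminus[\delta,R].
\end{equation}
A trajectory that exceeds \(R\) thus tends to infinity. To prove
\eqref{eq:alternative}, it suffices to show that
\[
    u(x)=\Pr\bigl(0<x_k\le R\text{ for all }k\ge0\mid x_0=x\bigr)
\]
is identically zero. Conditioning on \(\xi_0\) gives
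\begin{equation}
\label{eq:average}
    u(x)=\sum_jp_j\,u(g_j(x)),\qquad x\ge0,
\end{equation}
where both sides vanish for \(x\notin(0,R]\).

Suppose \(M=\sup u>0\). Call a sequence \((y_n)\) \emph{maximizing} if
\(u(y_n)\to M\), and let \(K\subseteq[0,R]\) be the closure of the set of
limits of convergent maximizing sequences.

\emph{The set \(K\) is invariant.} By \eqref{eq:average},
\(0\le p_j\bigl(M-u(g_j(y))\bigr)\le M-u(y)\). So \(g_j\) sends maximizing
sequences to maximizing sequences, and its continuity gives
\(g_j(K)\subseteq K\).

\emph{The set \(K\) has a nonzero point.} Take a maximizing sequence on which
\(u>0\). As long as a term \(y\) lies in \((0,\delta)\), replace it by an
image \(g_j(y)\) with \(u(g_j(y))\ge u(y)\), which exists by
\eqref{eq:average}. By \eqref{eq:expand}, each term is at least \(\delta\)
after finitely many replacements, and it is at most \(R\) because \(u\)
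remains positive. The result is a maximizing sequence in \([\delta,R]\). A
convergent subsequence gives a point of \(K\cap[\delta,R]\).

Thus \(K\) is a trap other than \(\{0\}\). This contradiction proves
\eqref{eq:alternative}.

A trajectory from a positive \(x_0\notin\mathcal L\) never reaches zero, so it
diverges almost surely. The set \(\mathcal L\) is countable because each of
the countably many compositions is a nonconstant polynomial. The converse
follows from \(g_j(K)\subseteq K\) by induction.
\end{proof}

\section{Proof of two-type escape}
\label{app:two-type}

\begin{proof}[Proof of Corollary~\ref{cor:two-type}]
The extreme batches give \(g_0(x)=x(11/10-x/2)^2\) and
\(g_m(x)=x(18/5-3x)^2\). Since
\(g_j'(x)=(1+\nu_j-\alpha_jx)(1+\nu_j-3\alpha_jx)\), the map \(g_0\) decreases
on \([11/15,11/5]\) and the map \(g_m\) increases on \([0,2/5]\). Suppose a
trap has largest element \(b>0\). Then \(g_m(b)\le b\) forces
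\(13/15\le b\le23/15\). Therefore
\(g_0(b)\in[23/135,52/135]\subset[1/6,2/5]\), and the trap contains
\[
    g_m(g_0(b))\ge g_m(1/6)=\frac{961}{600}>\frac{23}{15}\ge b,
\]
which is impossible. So Theorem~\ref{thm:escape} applies.

Now let \(x_0=3/5\). Each step multiplies \(x_k\) by a rational square, so
\(x_k=3r_k^2/5\) with \(r_k\) rational. A first landing, caused by batch \(j\)
at step \(k\), requires \(x_k=(1+\nu_j)/\alpha_j=(11m+25j)/(5m+25j)\), that
is,
\[
    \bigl(3r_k(m+5j)\bigr)^2=3(11m+25j)(m+5j).
\]
The integer on the right is then a perfect square congruent to \(3m^2\) modulo
\(5\). Since \(3\) is not a square modulo \(5\), this forces \(5\mid m\).
\end{proof}

\section{Proofs for boundary crossing}
\label{app:crossing}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Put \(c=4-\mu^2\) and \(H=A^2+B^2-\mu AB=D+c\). Substituting
\eqref{eq:update} into this quadratic form gives
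\[
    H^+=(1+t^2)H+t\bigl(\mu(A^2+B^2)-4AB\bigr)=q(t)H-ctAB.
\]
Subtracting \(c\) yields \(D^+=q(t)D+ct(t-e)\), which is \eqref{eq:identity}
because \(t=e-\rho\). For \(0<\mu<2\), the form \(H\) is positive definite and
\(q>0\). At a nonzero state with \(D<0\), the quadratic in \(\rho\) thus has
leading coefficient \(H>0\) and constant term \(q(e)D<0\), which gives the
claim about its roots and sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
As in the original proof, we use a union bound. Let \(\rho_k\) be the
perturbation at step \(k\), and let
\(E_k=\{\rho_k\ne0,\ |\rho_k|\ge\chi\kappa_k\}\). Given the past,
\(\exp(\theta\rho_k)\) has mean at most \(\exp(\theta^2\kappa_k^2/(2m))\). If
\(\kappa_k=0\), then \(\rho_k=0\). Otherwise apply Markov's inequality with
\(\theta=\pm m\chi/\kappa_k\). Together these cases give
\(\Pr(E_k)\le2\exp(-m\chi^2/2)\).

On \(\{T\le N\}\cap\mathcal G\), take \(k=T-1\). The state at step \(k\) has
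\(D_k<0\), and it is nonzero because the origin is fixed.
Proposition~\ref{prop:identity} gives \(|\rho_k|\ge\tau_k>0\), while
\(\tau_k\ge\chi\kappa_k\) on \(\mathcal G\). Hence one of
\(E_0,\ldots,E_{N-1}\) occurs, and summing their probabilities proves the
bound.
\end{proof}

\end{document}
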